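\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\LDR}{\mathcal{L}^{\mathsf{DR}}}
\newcommand{\LSL}{\mathcal{L}^{\mathsf{SL}}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Guarantee for\\ Doubly Robust Self-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust self-training uses labeled data to cancel the bias caused by
pseudo-labels. Its main guarantee, due to Zhu et al.\ (2023), bounds the
gradient of the training loss at the population minimizer by the smaller of
two quantities. We prove this guarantee from the triangle inequality for
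standard deviations and one use of Markov's inequality. The proof shows that
the second quantity is redundant, and it gives the optimal constant, which is
one. The printed statement needs two repairs, and we show by example that
neither can be avoided: the covariance norms must carry square roots, and the
moment assumption must be read so that the mean gradient vanishes. We prove
that it does vanish when the moments are bounded near the minimizer.
\end{abstract}

\section{Introduction}

In semi-supervised learning, labels are scarce, and a teacher model is often
used to fill in the missing ones. A student trained on these pseudo-labels
inherits the teacher's errors. \citet{zhu2023} remove this bias by measuring it
on the labeled samples and subtracting it from the loss. Their main theorem says
that the population minimizer is nearly stationary for the resulting loss with
any teacher, and that a good teacher improves the rate. They establish these
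two properties by separate concentration arguments. This suggests a question:
\begin{quote}
\emph{Do both halves of the double robustness guarantee follow from one
elementary inequality?}
\end{quote}
They do, provided that standard deviations are added first and a tail bound is
taken only at the end.

\subsection{Main results}

Take $m$ unlabeled samples $X_1,\dots,X_m$, $n$ labeled samples
$(X_i,Y_i)_{i=m+1}^{m+n}$, a fixed teacher $\hat f$, and a loss
$\ell_\theta(x,y)$ with a $d$-dimensional parameter. The doubly robust loss is
\begin{equation}\label{eq:dr}
\LDR(\theta)=\frac1{m+n}\sum_{i=1}^{m+n}\ell_\theta(X_i,\hat f(X_i))
+\frac1n\sum_{i=m+1}^{m+n}
\Big(\ell_\theta(X_i,Y_i)-\ell_\theta(X_i,\hat f(X_i))\Big).
\end{equation}
Let $\theta^\star$ minimize the population loss, and write
\[
A=\nabla_\theta\ell_{\theta^\star}(X,\hat f(X)),\qquad
B=\nabla_\theta\ell_{\theta^\star}(X,Y),\qquad
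G=\nabla_\theta\LDR(\theta^\star).
\]
For a square-integrable random vector $V$, let
$\sigma(V)=\|\Cov[V]\|_2^{1/2}$, where the matrix norm is the operator norm.

\begin{theorem}[Informal]
Under regularity conditions, with probability at least $1-\delta$,
\[
\|G\|_2\le\sqrt{\frac d\delta}
\left(\frac{\sigma(A)}{\sqrt{m+n}}+\frac{\sigma(B-A)}{\sqrt n}\right).
\]
The rate is therefore $\sqrt{d/n}$ for any teacher, and $\sqrt{d/(m+n)}$ for a
perfect one.
\end{theorem}

The reason is that $\sigma$ is a seminorm and $G$ is a sum of two sample means.
Hence the expression in parentheses bounds $\sigma(G)$, even though the two means
share data, and Markov's inequality turns this into a tail bound. The other half
of the original guarantee follows from $\sigma(B-A)\le\sigma(A)+\sigma(B)$.

The formal result is Theorem~\ref{thm:general}. It is a corrected form of
Theorem~2 of \citet{zhu2023}, which is false as printed. Section~\ref{sec:mean}
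shows that square roots are missing from the printed bound.
Section~\ref{sec:nonzero} shows that the identity $\E[B]=0$, on which the
original proof relies, needs more than finite moments at $\theta^\star$. The
dependence on $m,n,d,\delta$ is unchanged, and we use neither convexity nor
moments beyond the second. The proof, in Appendix~\ref{app:general}, is
independent of these examples.

\subsection{Related work}

\textbf{Doubly robust self-training.}
The proof of \citet{zhu2023} splits the gradient twice, first into two centered
averages and then into three. It applies a multivariate Chebyshev inequality to
each piece and combines the events by union bounds, leaving the constant
unspecified. We borrow their first splitting. The second splitting and the union
bounds disappear, and one tail estimate replaces five.

\medskip\noindent
\textbf{Difference estimators and prediction-powered gradients.}
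A mean of predictions plus a mean of residuals, as in \eqref{eq:dr}, is the
difference estimator of survey sampling \citep{cassel1976}. It also underlies
prediction-powered inference \citep{angelopoulos2023}; \citet{mozer2026} explains
the connection. \citet{schmutz2023} debias semi-supervised losses in this way and
compute the variance of the resulting risk estimate. For families of gradients
that include $G$, \citet[Lemma~3.2]{shoham2025} bound the variance, and
\citet[Proposition~1]{frankel2026} give the exact mean-squared error.

That exact formula offers another route to the guarantee. One regroups $G$ into
independent labeled and unlabeled parts, expands the square, and eliminates the
cross-covariance of $A$ and $B$ before taking a tail bound. The formula carries
more information about the variance than our inequality does, but the guarantee
needs none of these three steps. All of our tools are textbook facts, and the
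simplification comes from the order in which they are applied.

\section{Analysis of Doubly Robust Self-Training}

Throughout, $m\ge0$, $n\ge1$ and $\delta\in(0,1)$. The samples are independent.
The labeled ones are distributed as $(X,Y)$ and the unlabeled ones as $X$. The
teacher does not depend on the samples, and all functions of the data are
measurable. The population loss $R(\theta)=\E[\ell_\theta(X,Y)]$ attains a finite
minimum at an interior point $\theta^\star$ of $\Theta\subseteq\mathbb{R}^d$, as
is implicit in the original use of the first-order condition. Put
\[
\Sigma^{\hat f}=\Cov[A],\qquad \Sigma^{Y}=\Cov[B],\qquad
\Sigma^{Y-\hat f}=\Cov[B-A].
\]
Theorem~2 of \citet{zhu2023}, in the arXiv version, asserts that for a universal
constant $C$, with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
\|G\|_2\le C\sqrt{\frac d\delta}\,\min\Bigg(
\frac{\|\Sigma^{\hat f}\|_2}{\sqrt{m+n}}+\frac{\|\Sigma^{Y-\hat f}\|_2}{\sqrt n},\;
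\frac{\|\Sigma^{\hat f}\|_2}{\sqrt{m+n}}
+\frac{\|\Sigma^{\hat f}\|_2+\|\Sigma^{Y}\|_2}{\sqrt n}\Bigg).
\end{equation}

\subsection{Motivating example: Mean estimation}\label{sec:mean}

Multiplying the loss by $\varepsilon>0$ multiplies the left side of
\eqref{eq:printed} by $\varepsilon$ and the right side by $\varepsilon^2$. So each
covariance norm should be replaced by its square root. Mean estimation confirms
this, and it also limits how small the constant can be.

\begin{proposition}\label{prop:mean}
Let $\ell_\theta(x,y)=\frac12\|\theta-y\|_2^2$, $X=Y$ and $\hat f(x)=x$. Fix $m$
and $n$.
\begin{enumerate}
\item[(a)] For every $C$ and $\delta$, the claim \eqref{eq:printed} fails for some
one-dimensional Gaussian $Y$.
\item[(b)] Replace each covariance norm in \eqref{eq:printed} by its square root.
For every $d$ and every $C<1$, the resulting claim fails for some bounded $Y$ and
some $\delta$.
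\end{enumerate}
\end{proposition}

Appendix~\ref{app:mean} contains the proof. The same loss gives the contrast with
ordinary self-training, whose objective is
\[
\LSL(\theta)=\frac1{m+n}\Bigg(\sum_{i=1}^m\ell_\theta(X_i,\hat f(X_i))
+\sum_{i=m+1}^{m+n}\ell_\theta(X_i,Y_i)\Bigg).
\]
If $d=1$, $Y\equiv0$ and $\hat f\equiv1$, then $\theta^\star=0$ and
$|\nabla_\theta\LSL(\theta^\star)|=m/(m+n)$. This is at least $1/2$ for all
$m\ge n$, whereas $G=0$.

\subsection{Guarantee for general loss}

We use the two assumptions of \citet{zhu2023}.

\begin{assumption}\label{ass:diff}
For each $(x,y)$, the map $\theta\mapsto\ell_\theta(x,y)$ is differentiable at
$\theta^\star$.
\end{assumption}

\begin{assumption}\label{ass:mom}
The second moments of $\nabla_\theta\ell_\theta(X,\hat f(X))$ and
$\nabla_\theta\ell_\theta(X,Y)$ are bounded.
\end{assumption}

The original does not say which values of $\theta$ Assumption~\ref{ass:mom}
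covers, so we treat two readings. By default it concerns only
$\theta=\theta^\star$. We say that it holds \emph{locally} if, on some ball around
$\theta^\star$, the loss is differentiable for every $(x,y)$ and the moments are
bounded uniformly in $\theta$.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{ass:diff} and~\ref{ass:mom} hold, and let $\mu=\E[B]$. With
probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|G-\mu\|_2\le\sqrt{\frac d\delta}\,\min\Bigg(
\frac{\|\Sigma^{\hat f}\|_2^{1/2}}{\sqrt{m+n}}
+\frac{\|\Sigma^{Y-\hat f}\|_2^{1/2}}{\sqrt n},\;
\frac{\|\Sigma^{\hat f}\|_2^{1/2}}{\sqrt{m+n}}
+\frac{\|\Sigma^{\hat f}\|_2^{1/2}+\|\Sigma^{Y}\|_2^{1/2}}{\sqrt n}\Bigg),
\end{equation}
and the first entry always attains the minimum. If Assumption~\ref{ass:mom} holds
locally, then $\mu=0$, so that \eqref{eq:main} bounds
$\|\nabla_\theta\LDR(\theta^\star)\|_2$.
\end{theorem}

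Appendix~\ref{app:general} contains the proof. We also have
$\mu=\nabla R(\theta^\star)=0$ whenever differentiation and expectation can be
interchanged at $\theta^\star$, which is the step asserted in the original
argument.

By Proposition~\ref{prop:mean}(b), the leading constant in \eqref{eq:main} cannot
be lowered for any $m,n,d$. The printed form can be recovered once the scale is
fixed. If $\mu=0$ and each of the three covariance norms is either zero or at
least $\lambda>0$, then $\|\Sigma\|_2^{1/2}\le\lambda^{-1/2}\|\Sigma\|_2$ for each
of them, and \eqref{eq:main} implies \eqref{eq:printed} with $C=\lambda^{-1/2}$.

\subsection{The case of a nonzero mean gradient}\label{sec:nonzero}

Theorem~\ref{thm:general} shows that $G\to\mu$ in probability as $n\to\infty$. A
bound on $\|G\|_2$ that tends to zero is therefore possible only if $\mu=0$. So,
under either reading of Assumption~\ref{ass:mom}, the theorem covers every
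instance for which such a guarantee is true. Under the weaker reading there are
instances for which it is false.

\begin{proposition}\label{prop:nonzero}
There is an instance with $d=1$ in which the loss is smooth in $\theta$, the
gradients have finite second moments at every $\theta$, and $R(\theta)=\theta^2$,
but $G\equiv1$ and $\Sigma^{\hat f}=\Sigma^Y=\Sigma^{Y-\hat f}=0$.
\end{proposition}

The construction, given in Appendix~\ref{app:nonzero}, adapts a classical
counterexample to differentiation under the integral sign \citep{gelbaum1964}.

\section{Conclusions}

Once it is correctly stated, the guarantee for doubly robust self-training
reduces to the fact that $\|\Cov[\cdot]\|_2^{1/2}$ is a seminorm. The bound for a
good teacher implies the bound for an arbitrary one, and a single tail estimate
gives both with the optimal constant. The argument never uses the joint law of
the two averages in \eqref{eq:dr}, so it applies equally when they are computed
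on disjoint samples.

\appendix

\section{Proof of Proposition~\ref{prop:mean}}\label{app:mean}

\begin{proof}
Let $N=m+n$. In both examples $\E[Y]=0$, so $\theta^\star=0$,
$G=-\frac1N\sum_{i=1}^N X_i$, $\Sigma^{\hat f}=\Cov[Y]$ and
$\Sigma^{Y-\hat f}=0$.

(a) Take $Y\sim\mathcal N(0,\varepsilon^2)$. Then $Z=\sqrt N\,G/\varepsilon$ is
standard normal, and \eqref{eq:printed} reads $|Z|\le C\varepsilon/\sqrt\delta$.
The probability of this event tends to zero with $\varepsilon$.

(b) We use the usual extremal law for Chebyshev's inequality. For $p\in(0,1)$, let
$Y=0$ with probability $1-p$, and otherwise let $Y$ be uniform on the signed
coordinate vectors $\{\pm e_1,\dots,\pm e_d\}$. Then $\Cov[Y]=(p/d)I$. For
$\delta=Np(1-p)^N$, the proposed bound equals
\[
C\sqrt{\frac{p}{N\delta}}=\frac CN(1-p)^{-N/2},
\]
which is below $1/N$ for small $p$. But with probability $Np(1-p)^{N-1}>\delta$,
exactly one sample is nonzero, and then $\|G\|_2=1/N$.
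\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}[Proof of the bound]
The function $\sigma(V)=\max_{\|u\|_2=1}\|u^\top(V-\E[V])\|_{L^2}$ is a maximum of
seminorms, hence a seminorm. Averaging $k$ independent copies of $V$ divides its
covariance by $k$, and so divides $\sigma$ by $\sqrt k$. By \eqref{eq:dr}, $G$ is
an average of $m+n$ independent copies of $A$ plus an average of $n$ independent
copies of $B-A$. Thus $\E[G]=\mu$, and the triangle inequality gives
\[
\sigma(G)\le\frac{\sigma(A)}{\sqrt{m+n}}+\frac{\sigma(B-A)}{\sqrt n}
\le\frac{\sigma(A)}{\sqrt{m+n}}+\frac{\sigma(A)+\sigma(B)}{\sqrt n}.
\]
These are the two entries of the minimum in \eqref{eq:main}. Since
$\E\|G-\mu\|_2^2=\tr\Cov[G]\le d\,\sigma(G)^2$, Markov's inequality gives
$\|G-\mu\|_2\le\sigma(G)\sqrt{d/\delta}$ with probability at least $1-\delta$.
\end{proof}

That paragraph replaces the whole of the original concentration argument. What
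remains is the interchange of derivative and expectation, which
\citet{zhu2023} assert without proof. We supply the standard uniform
integrability argument, which uses two textbook facts.
\begin{enumerate}
\item[(i)] If $h$ is differentiable at every point of $[0,t]$ and $h'$ is
integrable there, then $h(t)-h(0)=\int_0^t h'(r)\,dr$
\citep[Theorem~7.21]{rudin1987}.
\item[(ii)] If $Q_k\to Q$ almost surely and $\sup_k\E[Q_k^2]<\infty$, then
$\E[Q_k]\to\E[Q]$ (Vitali's convergence theorem).
\end{enumerate}

\begin{proof}[Proof that $\mu=0$]
Let $M$ bound $\E\|\nabla_\theta\ell_\theta(X,Y)\|_2^2$ near $\theta^\star$. Fix a
unit vector $u$, and put $h(t)=\ell_{\theta^\star+tu}(X,Y)$ and
$Q_t=(h(t)-h(0))/t$ for small $t>0$. Since $h$ is continuous in $t$ and measurable
in $(X,Y)$, both $h$ and $h'$ are jointly measurable. Tonelli's theorem gives
$\E\int_0^t h'(r)^2\,dr\le Mt$. Hence (i) applies almost surely, and by
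Cauchy--Schwarz,
\[
\E[Q_t^2]\le\frac1t\,\E\int_0^t h'(r)^2\,dr\le M.
\]
As $t\downarrow0$ we have $Q_t\to u^\top B$. By (ii) and the minimality of
$\theta^\star$,
\[
u^\top\mu=\lim_{t\downarrow0}\frac{R(\theta^\star+tu)-R(\theta^\star)}{t}\ge0.
\]
This holds for every unit vector $u$, so $\mu=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:nonzero}}\label{app:nonzero}

\begin{proof}
Let covariates and labels take values in $(0,1)$, with $X=Y$ uniform and
$\hat f(x)=x$. For $\theta\in\mathbb{R}$, define
\[
\ell_\theta(x,y)=\theta^2+\theta-\frac{\theta^3}{x^2}\,e^{-\theta^2(1/x-1)}.
\]
This is smooth in $\theta$. For $\theta\ne0$, the substitution $v=1/x-1$ gives
\[
R(\theta)=\theta^2+\theta-\theta^3\int_0^\infty e^{-\theta^2v}\,dv=\theta^2.
\]
Also $R(0)=0$, so $\theta^\star=0$. For fixed $\theta\neq0$, the gradient is a
constant plus a polynomial in $v$ times $e^{-\theta^2v}$, and is therefore bounded
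in $x$. At $\theta=0$ it equals $1$ for every $(x,y)$. Thus $A=B=G=1$, and all
three covariances vanish.
\end{proof}

\end{document}
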